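\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newcommand{\fair}{\mathsf{fair}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\begin{document}

\title{The Complexity of Assume-Guarantee Synthesis:\\ Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bloem, Chatterjee, Jacobs and K\"onighofer classified the complexity of
assume-guarantee synthesis (AGS) on explicit game graphs in twelve settings. We
give a short, direct proof of this classification, with one correction.
Undecidability under partial information comes from two processes that flip a
shared bit; for safety specifications it needs no environment inputs. One
reduction from SAT gives all NP lower bounds, and three parity games solve the
perfect-information game with unrestricted memory. The LTL lower bounds are
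inherited from LTL model checking and LTL games. The correction concerns
memoryless AGS for safety under perfect information. This case was stated to be
polynomial, but is NP-complete. We prove the polynomial bound under the added
assumption that safety violations are permanent.
\end{abstract}

\section{Introduction}

When two processes of a concurrent program are synthesized together, each has to
assume something about the other. Assume-guarantee synthesis (AGS), due to
Chatterjee and Henzinger~\cite{CH07}, lets a process assume only that its partner
meets its own specification. Bloem, Chatterjee, Jacobs and
K\"onighofer~\cite{BCJK} extended AGS to processes with local variables. Their main
theoretical result classifies the problem for safety, GR(1) and LTL
specifications, with and without memory, under perfect and partial information.

Their proof draws on secure equilibria, directed subgraph homeomorphism,
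memoryless games with partial information, and the undecidability of three-player
games. We replace these four ingredients by two direct reductions and one
strategy construction. Beyond that, we use only the classical facts listed in
Section~\ref{sec:games}. Table~\ref{tab} shows the results.

\head{Undecidability from one bit.}
If two processes flip a shared bit in every step, the scheduler can place them at
neighboring points of the grid $\N^2$. We read a point as the contents of two
counters, and ask each process which states of a counter machine can occur there.
A solution is then an inductive invariant of the machine. No tape, tiling or
rewriting system has to be encoded, and no game has to be translated back into
processes. The same argument covers finite and infinite memory.

\head{The decidable cases.}
A single graph built from a CNF formula gives all four NP lower bounds. With
memory and perfect information, the players cooperate until one of them deviates,
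and the other then defends itself. This known idea~\cite{CDFR} reduces AGS to
three parity games.

\head{Scope and a correction.}
We prove eleven of the twelve entries as stated in~\cite{BCJK}. The twelfth,
polynomial time for memoryless safety under perfect information, is false unless
$\mathrm{P}=\mathrm{NP}$. We show that this case is NP-complete, and recover the
polynomial bound when violations are permanent. As in~\cite{BCJK}, the input is an
explicit game graph, and perfect information means that strategies see the whole
play. The memoryless results and undecidability are also proved for refinements
of processes, which read their variables only when scheduled.

\section{Motivating Examples}\label{sec:ex}

\head{Two processes and a bit.}
Let $P_1$ and $P_2$ share a bit $t$, initially $0$. In each step, the scheduled
process reads $t$, flips it, and writes down a private answer. Under the schedule
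$1212\,2121$, process $P_1$ reads $0011$ and $P_2$ reads $1100$. Under
$1212\,1\,1212$, process $P_1$ reads $00011$, while $P_2$ reads $1100$ again and
must answer as before. An invariant that compares the two answers therefore links
the answers of $P_1$ on $0^21^2$ and on $0^31^2$. The two block lengths will serve
as counters.

\head{Safety needs memory.}
At a vertex $a$, player~1 moves to $b$ or to a sink $\bot$. At $b$, player~2
returns to $a$, either directly or through a vertex $e$. Player~2 must avoid
$\bot$, and player~1 must avoid both $\bot$ and $e$. To cooperate, player~1 has to
move to $b$. If it always does so, player~2 can visit $e$ without harming itself,
which AGS forbids. With memory there is a solution: player~2 returns directly, and
player~1 moves to $\bot$ only after $e$ has been visited. This conflict between
cooperating and retaliating will give NP-hardness.

\section{Definitions}

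We recall the model of~\cite{BCJK}.

\head{Processes and refinement.}
For $i\in\{1,2\}$, a \emph{process} $P_i$ has finite sets of Boolean variables:
state variables $X_i$, observed variables $O_i\subseteq X_{3-i}$, and inputs $Y_i$,
of which $C_i\subseteq Y_i$ are \emph{controllable}. The sets $X_1$ and $X_2$ may
overlap. An \emph{execution} starts in a given valuation. In each step a scheduler
selects a process $P_i$, whose uncontrollable inputs take arbitrary values. The
process reads $X_i\cup O_i\cup(Y_i\setminus C_i)$ and chooses values for $C_i$. A
transition function $\tau_i$ then computes new values for $X_i$ from what was read
and chosen.

A \emph{refinement} of $P_i$ makes these choices with a finite private memory,
updated in the steps of $P_i$. It is \emph{memoryless} if each choice depends only
on what is read in that step. Information is \emph{perfect} if $Y_1=Y_2$ and both
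processes read all state variables, and \emph{partial} otherwise.

\head{Specifications.}
Each process has an LTL specification $\Phi_i$. We write $\Box$, $\Diamond$ and
$\bigcirc$ for always, eventually and next. A \emph{safety} specification has the
form $\Box B$, and a \emph{GR(1)} specification has the form
$\bigwedge_j\Box\Diamond L_j\to\bigwedge_k\Box\Diamond L'_k$, with Boolean formulas
$B,L_j,L'_k$. A safety instance is \emph{latched} if, for both specifications
$\Phi_i=\Box B_i$, the formula $B_i$ mentions only state variables and no step
changes it from false to true.

\head{Assume-guarantee synthesis.}
Let $\fair$ say that both processes are scheduled infinitely often, and put
\[
A_0=\bigl(\fair\to\Phi_1\wedge\Phi_2\bigr),\qquad
A_i=\bigl(\fair\wedge\Phi_{3-i}\to\Phi_i\bigr)\quad(i=1,2).
\]
A pair $(\sigma_1,\sigma_2)$ of refinements is a \emph{solution} if
\begin{itemize}
\item $A_0$ holds on every execution that follows both $\sigma_1$ and $\sigma_2$, and
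\item for $i=1,2$, $A_i$ holds on every execution that follows $\sigma_i$, whatever
the other process chooses.
\end{itemize}
\emph{General AGS} asks whether there is a solution, and \emph{memoryless AGS}
whether there is a memoryless one. Quantifying over fair schedulers, as
in~\cite{BCJK}, is equivalent: any fair execution is produced by the scheduler that
follows it and alternates on all other histories.

\section{Complexity and Decidability of AGS}

\subsection{Game Graphs}\label{sec:games}

\head{Games and processes.}
The \emph{game graph} of an instance has three players. A state of player~3 is a
valuation of the state variables. There, player~3 selects a process $P_i$ and its
uncontrollable inputs. In the resulting state, player~$i$ selects the values of
$C_i$ and the step is executed. This move is labeled with $i$ and with the
valuation in which the step is taken. Specifications are evaluated on the sequence
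of labels. As in~\cite{BCJK}, the size of an instance is that of the explicit graph
plus that of the formulas. Our upper bounds do not depend on how the graph records
inputs, and our lower bounds for processes use specifications over state variables
only.

In the \emph{game reading} of AGS~\cite[Section~4]{BCJK}, strategies take the place
of refinements. Under perfect information a strategy sees the whole history. Under
partial information it sees the image of the history under an observation function
on states, which is part of the input. We call the definition by refinements the
\emph{process reading}. Memoryless refinements are exactly the memoryless
strategies that observe what the process reads.

\head{Classical facts.}
We use the NP-hardness of SAT and the following results.
\begin{enumerate}[(F1)]
\item Deciding whether all paths from a vertex of a finite labeled graph satisfy
an LTL formula is PSPACE-complete~\cite{SC}. Deciding whether a player can enforce
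an LTL formula on a finite two-player graph is 2EXPTIME-hard~\cite{Rosner,ALM}.
\item An LTL formula of length $m$ can be translated, in doubly exponential time,
into a deterministic parity automaton with $2^{2^{O(m)}}$ states and $2^{O(m)}$
priorities~\cite{VW,Piterman}.
\item In a finite two-player game, a player with a parity or Rabin objective has a
memoryless strategy that wins from its entire winning region. For a parity game of
size $n$ with $d$ priorities, this region is computable in time
$n^{O(d)}$~\cite{Zielonka}.
\item Consider deterministic two-counter machines with an accepting and a
rejecting halting state, started with both counters zero. No algorithm terminates
on all such machines, says yes on those that accept, and says no on those that
reject. This is the recursive inseparability of acceptance and
rejection~\cite{Kleene}, transferred by Minsky's simulation~\cite{Minsky}.
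\end{enumerate}

The decidable cases need two routine constructions. The first puts the objectives
into parity form.

\begin{lemma}\label{lem:parity}
One can compute a product of the game graph with deterministic automata on which
$A_0,A_1,A_2$ are parity objectives. For safety and GR(1), this takes polynomial
time and a constant number of priorities. For LTL, it takes doubly exponential time
and exponentially many priorities.
\end{lemma}

\begin{proof}
For LTL, apply (F2). For the other cases, note that $\Box B$ and
$\bigwedge_{j\le k}\Box\Diamond L_j$ have deterministic B\"uchi automata with $2$
and $k+1$ states. The former remembers a violation, and the latter waits for
$L_1,\dots,L_k$ in turn. At most five such automata describe $\fair$, $\Phi_1$ and
$\Phi_2$. In the product with them, $A_0,A_1,A_2$ are formulas of constant length
over their acceptance sets. Apply (F2) to these formulas. \qed
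\end{proof}

The second construction lets us prove lower bounds on plain graphs. An \emph{arena}
is a finite directed graph without dead ends, with an initial vertex, whose
vertices are divided among players 1, 2 and~3. Solutions on an arena are defined as
above, with $\fair$ replaced by true.

\begin{lemma}\label{lem:arena}
From an arena $H$ one can compute in polynomial time two processes with perfect
information, and their game graph, such that the following hold.
\begin{enumerate}[i)]
\item For safety or GR(1) specifications over the vertices, the processes have a
memoryless solution if and only if $H$ has one.
\item If player~2 owns no vertex, any LTL formula $\varphi$ over the vertices
translates in polynomial time into specifications that have a solution in the game
reading if and only if player~1 can enforce $\varphi$ on $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
The processes share the current vertex and the index $z$ of the process that was
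scheduled last, initially $1$. At a vertex of player $i\in\{1,2\}$, a step of $P_i$
moves to the successor selected by $C_i$. At a vertex of player~3, a step of $P_1$
moves to the successor selected by an uncontrollable input. All other steps keep the
vertex, and invalid codes stand for a default value. This uses $O(\log|H|)$ bits,
so the game graph has polynomial size.

Item i): Fair executions are plays of $H$ with each position repeated finitely
often, and the specifications ignore such repetitions. So a memoryless solution on
$H$ is one for the processes. Conversely, consider only the executions with schedule
$2121\cdots$ in which the uncontrollable inputs are zero except at vertices of
player~3. On these, a memoryless refinement chooses by the vertex alone, and so
defines a memoryless strategy on $H$. Every play that follows one or both of these
strategies arises from such an execution, following the corresponding refinements.

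Item ii): Replace each $\bigcirc$ in $\varphi$ by $\bigcirc\bigcirc$ to obtain
$\varphi'$, and let both specifications be
$\Box\bigl(z=1\leftrightarrow\bigcirc(z=2)\bigr)\to\varphi'$. Then $A_1$ and $A_2$
are valid. The premise says that the schedule is $2121\cdots$. In that case the
execution is a play of $H$ with every position doubled, and it satisfies $\varphi'$
exactly if the play satisfies $\varphi$. \qed
\end{proof}

\subsection{Complexity Results}

We prove the columns of Table~\ref{tab} from left to right. All four are proved in
the game reading, and all but the third also in the process reading.

\begin{table}
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{|l|c|c|c|c|}
\hline
&\multicolumn{2}{c|}{Memoryless}&\multicolumn{2}{c|}{General}\\
\hline
&Perfect&Partial&Perfect&Partial\\
\hline
Safety&NP-C$^{\,*}$&NP-C&P&Undecidable\\
GR(1)&NP-C&NP-C&P&Undecidable\\
LTL&PSPACE-C&PSPACE-C&2EXPTIME-C&Undecidable\\
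\hline
\end{tabular}
\smallskip
\caption{AGS on explicit game graphs (C stands for complete). The starred entry is
given as P in~\cite{BCJK}. It is in P for latched instances
(Proposition~\ref{prop:latched}).}
\label{tab}
\end{table}

\subsubsection{Memoryless AGS, Perfect and Partial Information.}
The first two columns have a common proof.

\begin{theorem}\label{thm:memless}
In both readings, and under both perfect and partial information, memoryless AGS is
\begin{enumerate}[i)]
\item NP-complete for safety and for GR(1), and
\item PSPACE-complete for LTL.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Guess the two strategies, as tables from observations to
choices. For each of $A_0,A_1,A_2$, delete the moves that the relevant strategies
exclude, and test whether all remaining plays satisfy the objective. For safety and
GR(1), Lemma~\ref{lem:parity} makes this a parity game in which the opponent owns
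every state, and (F3) solves it in polynomial time. For LTL, the test is in PSPACE
by (F1), and the guesses can be tried one after another.

For the lower bounds it suffices to treat perfect information. Adding an unused
local variable makes the information partial without changing the answer.

\emph{Lower bound for i).} Given a CNF formula with nonempty clauses, build the
following arena with initial vertex $s$. Here $D$ ranges over the clauses, and
$\ell$ over the variables and their negations.
\[
\begin{array}{l|c|c|c|c|c|c}
\text{vertex}\ &s&D&\ell&\ell^{+}&\ell^{!}&\ \bot\ \\ \hline
\text{owner}&3&1&1&2&3&3\\ \hline
\text{successors}\ &\ \text{all clauses}\ &\ \text{the literals of }D\ &
\ \ell^{+},\bot\ &\ s,\ell^{!}\ &\ \neg\ell\ &s
\end{array}
\]
Let $B_2$ fail exactly at $\bot$, and let $B_1$ fail exactly at $\bot$ and at the
vertices $\ell^{!}$. For safety, take $\Phi_i=\Box B_i$. For GR(1), take
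$\Phi_i=(\Box\Diamond\neg B_i\to\Box\Diamond\,\mathrm{false})$, which means
$\Diamond\Box B_i$. In both cases $\Phi_1$ implies $\Phi_2$, so $A_2$ is valid. By
Lemma~\ref{lem:arena}, it suffices to show that the arena has a memoryless solution
if and only if the formula is satisfiable.

Given a satisfying assignment, player~1 picks a true literal in each clause, and
moves from $\ell$ to $\ell^{+}$ exactly if $\ell$ is true. Player~2 always returns
to $s$. Together they never violate $B_1$ or $B_2$, which gives $A_0$. Whatever
player~2 does, $\ell^{!}$ is reached only for true $\ell$, and is then followed by
$\neg\ell$ and $\bot$. This gives $A_1$.

Conversely, take a memoryless solution. If player~1 picks $\ell$ at a clause $D$,
then it moves from $\ell$ to $\ell^{+}$, since otherwise the play
$(s\,D\,\ell\,\bot)^\omega$ violates $A_0$. If it also picked $\neg\ell$ at some
clause, the play
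\[
\bigl(s\ D\ \ell\ \ell^{+}\ \ell^{!}\ \neg\ell\ (\neg\ell)^{+}\bigr)^\omega
\]
would follow its strategy and satisfy $\Phi_2$ but not $\Phi_1$, contrary to $A_1$.
Hence the picked literals are consistent, and they satisfy every clause.

\emph{Lower bound for ii).} Apply Lemma~\ref{lem:arena}~ii) to an arena that
belongs entirely to player~3. The choices of the processes have no effect, so a
memoryless solution exists exactly if all paths satisfy $\varphi$. Now use (F1).
\qed
\end{proof}

\subsubsection{General AGS, Perfect Information.}
Here we adapt the retaliation argument of~\cite[Lemma~1]{CDFR} to the presence of
a hostile third player.

\begin{theorem}\label{thm:perfect}
In the game reading, general AGS under perfect information is
\begin{enumerate}[i)]
\item in P for safety and for GR(1), and
\item 2EXPTIME-complete for LTL.
\end{enumerate}
If there is a solution, there is one with finite memory.
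\end{theorem}

\begin{proof}
Work in the product of Lemma~\ref{lem:parity}, where the objectives do not depend
on finite prefixes. Let $W_i$ be the region from which player~$i$ can enforce $A_i$
against the other two players. We claim that a solution exists if and only if
players 1 and~2 together can enforce $A_0$ while keeping the whole play in
$W_1\cap W_2$.

Let $(\sigma_1,\sigma_2)$ be a solution. Every history that follows $\sigma_i$ ends
in $W_i$, because continuing with $\sigma_i$ enforces $A_i$. So the pair enforces
$A_0$ within $W_1\cap W_2$.

For the converse, turn the states outside $W_1\cap W_2$ into losing sinks. By (F3),
the team wins the resulting parity game with a memoryless strategy $\rho$, and
player~$i$ has a memoryless strategy $\pi_i$ that enforces $A_i$ from $W_i$ in the
unmodified product. Let $\sigma_i$ follow $\rho$ until player $3-i$ departs from
$\rho$, and follow $\pi_i$ from then on. This takes finite memory. A play that
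follows both strategies has no departure, and satisfies $A_0$. Now take a play that
follows $\sigma_i$. If it has no departure, it satisfies $A_0$ and hence $A_i$.
Otherwise the first departure is a move of an opponent of player~$i$ from a state
in $W_i$. Such a move stays in $W_i$, and $\pi_i$ enforces $A_i$ from there. This
proves the claim.

Thus three parity games decide the problem, and Lemma~\ref{lem:parity} and (F3)
give the upper bounds. The lower bound follows from Lemma~\ref{lem:arena}~ii) and
(F1). \qed
\end{proof}

The polynomial bound for the starred entry in~\cite{BCJK} rests on the assertion
that memory does not help for safety. The second example of Section~\ref{sec:ex}
refutes this. The assertion does hold when the state records past violations.

\begin{proposition}\label{prop:latched}
If a latched safety instance with perfect information has a solution, it has a
memoryless one. Hence memoryless AGS is in P for these instances.
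\end{proposition}

\begin{proof}
On the game graph itself, $A_i$ now says that some process is scheduled only
finitely often, or $\Box\Diamond\neg B_{3-i}$, or $\Diamond\Box B_i$. This is a
Rabin objective. Let $W_i$ be its winning region for player~$i$, and $\pi_i$ the
strategy from (F3).

Let $Z$ be the set of states on plays that follow both strategies of a solution. As
above, $Z\subseteq W_1\cap W_2$. All states of $Z$ satisfy $B_1\wedge B_2$, since
player~3 can continue any history fairly. Player~3 cannot leave $Z$, and every state
of $Z$ has a move into $Z$. Let player~$i$ take a fixed such move in $Z$ and follow
$\pi_i$ elsewhere. Together the players stay in $Z$, which gives $A_0$. A play that
follows the strategy of player~$i$ stays in $W_i$. Either it satisfies $\Box B_i$,
or from some point on it avoids $Z$ and thus follows $\pi_i$. In both cases it
satisfies $A_i$. The time bound follows from Theorem~\ref{thm:perfect}. \qed
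\end{proof}

\subsubsection{General AGS, Partial Information.}
This part uses only (F4) and the following observation. As in
Section~\ref{sec:ex}, let every step of either process read and flip a shared bit
$t$, initially $0$. The \emph{view} of a process is the word of values of $t$ that
it has read. For $(x,y)\in\N^2$, say that
\[
P_1\text{ is \emph{at} }(x,y)\text{ if its view is }0^{x+1}1^{y},\qquad
P_2\text{ is \emph{at} }(x,y)\text{ if its view is }1^{x+1}0^{y}.
\]
A process with any other view is at no point.

\begin{lemma}\label{lem:grid}
\begin{enumerate}[i)]
\item If both processes are at points, these differ by at most $1$ in each
coordinate.
\item If two points are equal or differ by a unit vector, some finite schedule puts
one of the processes at the first point and the other at the second.
\end{enumerate}
\end{lemma}

\begin{proof}
Item i): Let the views be $0^a1^b$ and $1^c0^d$. The values of $t$ alternate, so
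$|(a+d)-(b+c)|\le1$. A process that is scheduled twice in a row reads two different
values. This happens at most once to each process, so $|(a+b)-(c+d)|\le2$. Adding
and subtracting gives $2|a-c|\le3$ and $2|b-d|\le3$.

Item ii): The schedule $(12)^{x+1}(21)^y$ puts both processes at $(x,y)$. One more
step of $P_2$ moves it to $(x,y+1)$. The schedule $(12)^{x+1}\,1\,(12)^y$ puts $P_1$
at $(x+1,y)$ and $P_2$ at $(x,y)$. \qed
\end{proof}

\begin{theorem}\label{thm:undec}
General AGS under partial information is undecidable for safety, GR(1) and LTL, in
both readings, whether or not memory is required to be finite. For safety in the
process reading, this holds even if $\Phi_1=\Phi_2$, all inputs are controllable,
and only one bit is visible to both processes.
\end{theorem}

\begin{proof}
Let $M$ be a machine as in (F4), with state set $Q$. A configuration $(q,p)$
consists of a state $q$ and a point $p\in\N^2$. A step of $M$ depends only on $q$
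and on which counters are zero, and changes at most one counter, by one. Halting
configurations are their own successors. We build an instance that has a
finite-memory solution if $M$ accepts, and no solution at all if $M$ rejects. By
(F4), this suffices. We begin with safety, and hence LTL, in the process reading.

\emph{The instance.} In each step, $P_i$ flips $t$ and chooses a set
$K_i\subseteq Q$. It also runs a finite automaton on its view that records whether
it is at a point and, if so, the coordinates modulo~$3$ and which of them are zero.
The set $K_i$ and the automaton state are local to $P_i$. A process at $p$
\emph{claims} the configurations $(q,p)$ with $q\in K_i$; a process at no point
claims nothing. Both specifications are $\Box B$, where $B$ says:
\begin{enumerate}[(B1)]
\item A process at $(0,0)$ claims the initial configuration.
\item No process claims a rejecting configuration.
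\item If a process claims $\kappa$, and $\kappa'$ is $\kappa$ or its successor,
then every process at the point of $\kappa'$ claims $\kappa'$.
\end{enumerate}
By Lemma~\ref{lem:grid}~i), the residues modulo~$3$ determine the difference of the
two points. So $B$ can be written as a Boolean formula over the local variables.
The objectives $A_1$ and $A_2$ are valid, and every finite schedule extends to a
fair one. A solution is therefore a pair of refinements under which $B$ holds after
every finite schedule.

\emph{If $M$ accepts,} let each process claim exactly the configurations of the run
of $M$ that lie at its point. This satisfies (B1)--(B3). It takes finite memory,
because a process can stop counting once a coordinate exceeds all counter values of
the run.

\emph{If $M$ rejects,} suppose there is a solution, with any amount of memory. The
choices of $P_i$ are determined by its view, and so are the same whenever it is at
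the same point. Let $R_i$ be the set of all configurations that it claims at the
various points. Lemma~\ref{lem:grid}~ii) for equal points, together with (B3),
gives $R_1=R_2$. This set contains the initial configuration by (B1). It is closed
under successors by Lemma~\ref{lem:grid}~ii) and (B3). So it contains a rejecting
configuration, contrary to (B2).

This settles safety for processes. The remaining cases need two small changes.

\emph{GR(1).} Give each process an uncontrollable input that freezes it: from the
step in which the input is first set, the process no longer changes $t$, its set
$K_i$ or its automaton state. Every reachable violation of $B$ can now be made
permanent in a fair execution. Both arguments thus apply with $\Box\Diamond B$ in
place of $\Box B$.

\emph{The game reading.} Observation functions can hide part of the state from both
players, so player~3 can move the points directly. Two points $p_1,p_2$ start at
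the origin. In each round, player~3 adds a vector from $\{0,1\}^2$ to each, keeping
$p_1-p_2\in\{-1,0,1\}^2$. Then players 1 and~2 choose $K_1$ and $K_2$ in turn (a
player scheduled out of turn idles), and $B$ is tested. Player~$i$ observes only the
progress of the round and the vectors added to $p_i$. The graph is finite, since of
the points it stores only $p_1-p_2$, the last vectors, and which coordinates are
zero.

If $M$ accepts, the same claims give a solution. If $M$ rejects, let $N\ge1$ bound
its counter values. Let player~3 reach each point of $[0,N]^2$ in exactly $N$
rounds, without idling, by raising each coordinate as early as possible. Equal or
adjacent points can be reached together in this way. Define $R_i$ by the claims
made in round $N$ of these plays, and argue as before within $[0,N]^2$. For GR(1),
let player~3 freeze the state. \qed
\end{proof}

\section{Related Work}

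\head{Undecidability.}
Games of teams with partial information, and distributed synthesis, were shown
undecidable by Peterson and Reif~\cite{PR79} and by Pnueli and Rosner~\cite{PR90}.
Later proofs treat safety fragments~\cite{CHOP,Schewe} and asynchronous
systems~\cite{SF}. The proof in~\cite{BCJK} appeals to~\cite{PR79,CHOP}. The most
economical earlier arguments we know are those of Berwanger and van den
Bogaard~\cite{BB}, through domino systems and context-sensitive languages, and of
Yin~\cite{Yin}, through the word problem for Thue systems. Both place no bound on
memory, and both use a finite-state plant whose state is hidden from the two
players. Refinements have finite memory, every state variable is read by one of the
processes, and a specification $\Box B$ stores nothing. Those arguments would
therefore need two further steps to give Theorem~\ref{thm:undec} for processes.

The principle of propagating constraints along indistinguishable views is common to
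this literature. Labeling a grid and testing neighboring labels appears in the work
of Janin~\cite{Janin} and, with six asynchronous processes, of
Gimbert~\cite{Gimbert}. Bollig et al.~\cite{Bollig} reduce from two-counter
machines without using inputs, in a model with lossy links and LTL specifications.
They represent a counter by the density of marked executions and check decrements
with carries. In our proof the counters are simply the block lengths of a view.
Using inseparability to treat finite and infinite solutions at once is a standard
device from logic, going back to Trakhtenbrot.

\head{Memoryless strategies.}
Letting a memoryless strategy encode a truth assignment is a familiar technique;
see~\cite{UW} for Nash equilibria and~\cite{Cerny} for partial information. In our
arena, the assume-guarantee condition enforces consistency of the assignment. This
is why it works for safety under perfect information, and why GR(1) no longer needs
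the theorem on directed subgraph homeomorphism~\cite{FHW}.

\head{Equilibria.}
AGS was originally solved through secure equilibria~\cite{CH07,CHJ}. The strategies
in Theorem~\ref{thm:perfect} are the trigger strategies of repeated games.
Chatterjee, Doyen, Filiot and Raskin~\cite{CDFR} use them to characterize doomsday
equilibria by a play that stays in all retaliation regions. We only replace that
play by a team strategy against the environment.

\section{Conclusion}

The complexity table of AGS follows from (1) one reduction from SAT, (2) a trigger
strategy, and (3) a grid obtained by flipping one bit, together with classical
facts on LTL, games and counter machines. One entry changes: memoryless AGS for
safety is NP-complete even under perfect information, where it is polynomial for
latched instances. For general AGS under perfect information we have treated, as
in~\cite{BCJK}, strategies that see the whole play. We make no claim in that case
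about refinements that miss the steps of the other process.

\end{document}
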